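# The Lattice Width Needed to Make a Mixed-Integer Linear Program Granular

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask when a mixed-integer linear program (MILP) can be made granular by a change of variables, so that solving one linear program and rounding gives a feasible point. We first show that every lattice of rank $m$, in every norm, has a basis whose average length is at most a constant times its covering radius. Combined with a recent linear flatness theorem, this shows that lattice width of order $m^2$ suffices for granularity with $m$ integer variables, and we prove that this order is necessary. Earlier results give order $m^3$. Next, we construct a basis whose longest vector is at most $e^{O(\sqrt{\log m})}$ times the covering radius, in place of the classical factor $O(m)$. It follows that $sm^{1+o(1)}$ is the width threshold for an integer program to tolerate $s$ rounding errors. This also determines the exponent of the generalized flatness constants of the simplex and the cross-polytope.

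## I. Introduction

Planning and allocation problems for teams of agents are often posed as MILPs, for which even finding a feasible point is hard. One tractable class consists of the *granular* problems of Neumann, Stein, and Sudermann-Merx [1]. For these, every rounding of a solution to a certain linear program is feasible. Fina, Petersen, and Hale [2] use this property to let asynchronous agents round their own variables, and they derive it from a Slater condition.

That condition depends on the basis in which the integer variables are written. A unimodular substitution preserves the feasible points and their costs, but it changes what coordinatewise rounding does. We therefore ask how large the feasible region must be for *some* substitution to make the problem granular. We measure size by lattice width, which such substitutions preserve.

Lattice reformulations have been studied as an aid to branching [3]. The closest work to ours is that of Averkov, Hofscheier, and Nill [4], who bound the width of convex bodies that contain no unimodular copy of a given set. Their Corollary 2.11 gives $m^2\,\mathrm{Flt}(m)$ for the unit cube and $O(m\,\mathrm{Flt}(m))$ for the standard simplex, where $\mathrm{Flt}(m)\ge m$ is the flatness constant. Their Questions 6 and 7 ask for the true order for simplices and cross-polytopes.

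Our approach is to construct short lattice bases. If a lattice has covering radius $\mu$, then the best previous bounds we know on the length of a basis are $O(m)\mu$ in a general norm, by Mahler's lemma [5], and $O(\sqrt m)\mu$ in the Euclidean norm [6]. To improve them we adapt the additive combinatorics of carries [7], the tracking of exceptional primes in random integer matrices [8], and the swapping argument of Kahn, Komlós, and Szemerédi [9].

Our contributions are as follows:

- We construct bases with average length $O(\mu)$ and bases with maximum length $m^{o(1)}\mu$ (Theorems 1 and 2).
- We show that the width threshold for granularity is quadratic, and we bound suboptimality above it (Theorems 3 and 5).
- We determine the threshold for tolerating $s$ rounding errors, and answer the two questions in [4], up to a factor $m^{o(1)}$ (Theorems 4 and 5).

Section II states the problem, Section III gives the lattice results, Section IV applies them to MILPs, and Section V concludes.

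**Notation and Terminology.** Throughout, $m\ge2$, logarithms are natural unless marked, and implied constants are absolute. The *saturation* of a sublattice $M\subseteq L$ is $L\cap\operatorname{span}M$, and $M$ is *primitive* if it equals its saturation. A vector of $L$ is *primitive* if it lies in $pL$ for no prime $p$. The dual lattice is $L^*$. The covering radius $\mu(L,K)$ is the least $\mu$ with $L+\mu K=\mathbb R^m$. The lattice width of a convex body $P$ is
$$w(P)=\min_{u\in\mathbb Z^m\setminus\{0\}}\ \max_{y,y'\in P}u^T(y-y').$$

## II. Formulating Equivalent MILPs

**Problem 1 (Original MILP).** For an integer matrix $F$ and real data $a,d,E,h$,
$$\underset{(x,y)\in\mathbb R^n\times\mathbb Z^m}{\text{minimize}}\ \ J(x,y)=a^Tx+d^Ty\quad\text{subject to}\quad Ex+Fy\le h.$$

Bounds on the variables are included among the rows.

**Assumption 1.** No row of $(E\ F)$ is zero, and the set $\mathcal P=\{(x,y)\in\mathbb R^{n+m}:Ex+Fy\le h\}$ is bounded with non-empty interior.

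Let $P$ be the projection of $\mathcal P$ onto the $y$ variables. We call $w(P)$ the *width* of Problem 1.

Let $e_i^T$ and $f_i^T$ be the rows of $E$ and $F$, and put $\rho_i=\|f_i\|_1$. If $e_i=0$, let $\omega_i$ be the greatest common divisor of the entries of $f_i$, and let $\lfloor h_i\rfloor_{\omega_i}$ be the largest multiple of $\omega_i$ not exceeding $h_i$. Otherwise put $\omega_i=0$ and $\lfloor h_i\rfloor_0=h_i$. Let $\xi_e\in[0,1)$ be the least $\xi\ge0$ with $h\le\lfloor h\rfloor_\omega+\xi\omega$.

**Definition 1 ([1], [2]).** The enlarged inner parallel set is
$$M_\xi=\left\{(x,y)\in\mathbb R^{n+m}:Ex+Fy\le\lfloor h\rfloor_\omega+\xi\omega-\tfrac12\rho\right\}.$$
Problem 1 is *granular* if $M_\xi\neq\emptyset$ for some $\xi\in[\xi_e,1)$. It satisfies *Slater's condition* if some point satisfies all inequalities of $M_{\xi_e}$ strictly.

**Proposition 1 ([1, Theorem 2.6]).** If $\xi\in[\xi_e,1)$ and $(x,y)\in M_\xi$, then rounding each entry of $y$ to a nearest integer gives a feasible point of Problem 1.

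**Definition 2 (Reformulation).** A *reformulation* of Problem 1 is obtained by substituting $x=x'+Ty'$ and $y=Uy'$, where $U\in GL_m(\mathbb Z)$ and $T$ is rational.

This substitution is a bijection of $\mathbb R^n\times\mathbb Z^m$. Denominators can appear only in rows with $e_i\ne0$, and clearing them does not change $M_\xi$. Adding large redundant boxes restores the format of [2].

**Example 1.** For positive integers $h$ and $N$, the constraints $|y_1-Ny_2|\le h$ and $|y_2|\le h$ have width $2h$. They are not granular if $N>2h$, so no width suffices in fixed coordinates. They are granular in the variables $y_1'=y_1-Ny_2$ and $y_2'=y_2$.

**Problem 2.** Find the order of $\mathcal G(m)$, the supremum of the widths of instances of Problem 1 that satisfy Assumption 1 and have no granular reformulation.

## III. Lattice Setup and Analysis

In this section $L\subset\mathbb R^m$ is a lattice of rank $m$, $\|\cdot\|$ is any norm, and $\mu$ is the covering radius for its unit ball. Appendix C reduces both theorems below to the following case.

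**Assumption 2.** We have $\mu\le1$, every non-zero vector of $L$ has norm at least $1/m$, and $m$ exceeds a sufficiently large absolute constant.

Under Assumption 2, independent lattice vectors of norm at most $r$ generate a sublattice whose index in its saturation is at most
$$(2m^2r+1)^m.\tag{1}$$
Indeed, their parallelepiped lies in the ball of radius $mr$, and (1) is the packing bound on the lattice points in that ball.

### A. Bounding the Average Length

For $\theta\in\mathbb R^m/L$, choose measurably a representative $\{\theta\}$ of norm at most $1$. A *carry* is the random lattice vector
$$c=\{\theta\}+\{\theta'\}-\{\theta+\theta'\},$$
where $\theta,\theta'$ are independent and uniform. Its norm is at most $3$. The next lemma shows that it is spread out modulo every prime.

**Lemma 1.** Let $\mu\le 1$. There is an absolute $\kappa>0$ such that, if $p$ is prime and $L/M\cong\mathbb F_p^j$, then a carry lies in any given coset of $M$ with probability at most $\epsilon_j=2^{1-\kappa j}$.

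*Proof:* See Appendix A. ∎

Call a torsion-free quotient $\Lambda$ of $L$ *tame* if, whenever lattice vectors of norm at most $m^2$ have independent images in $\Lambda$, these images remain independent modulo all but at most $m^3$ primes. The exceptional primes divide the index in the saturation. Thus, by (1), $L/L'$ is tame if $L'$ is primitive and has a basis of vectors of norm at most $m^2$.

**Lemma 2 (Short Primitive Vectors).** Let Assumption 2 hold, and let $\Lambda$ be a tame quotient of rank $j$.

(a) Let $j\ge\log^2m$ and $r=\lceil24\log m/\log j\rceil$, and fix $y\in L$ with $\|y\|\le m$. The sum of $y$ and $r+1$ independent carries has primitive image in $\Lambda$ with probability at least $1-m^{-4}$.

(b) There is an absolute $j_0$ such that, if $j\ge j_0$, some vector of $L$ of norm at most $m^{2/3}$ has primitive image in $\Lambda$.

*Proof:* See Appendix B. ∎

**Theorem 1 (Average Length).** There is an absolute $C_1$ such that every lattice of rank $m$, in every norm, has a basis with $\sum_i\|b_i\|\le C_1m\mu$.

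*Proof:* See Appendix C. ∎

The lattice $\mathbb Z^m$ with the maximum norm shows that this order is optimal.

### B. Bounding the Maximum Length

The last few vectors in Theorem 1 may have length of order $m\mu$, because the sublattice spanned by the earlier ones may have a large covering radius. We avoid this by choosing some vectors exponentially close to the span of their predecessors. Their multiples fill the holes of that sublattice.

**Theorem 2 (Maximum Length).** There is an absolute $C_2$ such that every lattice of rank $m$, in every norm, has a basis with
$$\max_i\|b_i\|\le e^{C_2\sqrt{\log m}}\mu.$$

*Proof:* See Appendix D. ∎

## IV. Width Thresholds

### A. Granularity and Suboptimality Bounds

Let $\varphi(m)$ be the supremum of the widths of centrally symmetric convex bodies in $\mathbb R^m$ with no interior integer point. Then $\mu(\mathbb Z^m,K)\,w(K)\le\varphi(m)$ for symmetric $K$. Banaszczyk proved $\varphi(m)=O(m\log m)$ [10], and the recent preprint [11] proves $\varphi(m)=m$.

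**Theorem 3 (Width Implies Granularity).** Let Assumption 1 hold, and suppose that
$$\varepsilon:=C_1m\varphi(m)/w(P)\le1.$$
Then Problem 1 has a reformulation, independent of the cost, that satisfies Slater's condition and is therefore granular. In this reformulation, for any $\xi\in[\xi_e,1)$, rounding any minimizer of the cost over $M_\xi$ gives a feasible point of cost at most
$$\min_{\mathcal P}J+\varepsilon\Big(\max_{\mathcal P}J-\min_{\mathcal P}J\Big).\tag{2}$$

*Proof:* Use the norm with unit ball $P-P$, for which $\mu\le\varphi(m)/(2w(P))$. Theorem 1 gives a basis of $\mathbb Z^m$ with $\sum_i\|b_i\|\le\varepsilon/2$. Choose $\varepsilon_i>\|b_i\|$ with $\sum_i\varepsilon_i=\varepsilon$. There are rational $t_i$ with
$$(t_i,b_i)\in\varepsilon_i(\operatorname{int}\mathcal P-\operatorname{int}\mathcal P).$$
Let $T$ and $U$ have columns $t_i$ and $b_i$.

A translate of the segment $[0,(t_i,b_i)]$ lies in $\varepsilon_i\operatorname{int}\mathcal P$. Let $z^*$ minimize $J$ over $\mathcal P$. Adding these translated segments to $(1-\varepsilon)z^*$ gives a parallelepiped
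$$\mathcal C\subset(1-\varepsilon)z^*+\varepsilon\operatorname{int}\mathcal P\subset\operatorname{int}\mathcal P.$$
In the new variables, $\mathcal C=\{\bar x\}\times(\bar y+[-\frac12,\frac12]^m)$. Marking the new data with primes, we get $E\bar x+F'\bar y+\frac12\rho'<h$, which implies Slater's condition.

A minimizer over $M_\xi$ costs at most $a^T\bar x+d'^T\bar y$, and rounding adds at most $\frac12\|d'\|_1$. The sum of these two quantities is $\max_{\mathcal C}J$, which is at most (2). Feasibility follows from Proposition 1. ∎

### B. Tolerance to Rounding Errors

An agent that stops at an inexact iterate may round to an adjacent integer. For a pure integer program ($n=0$) and an integer $1\le s\le m$, call a feasible point *$s$-tolerant* if it remains feasible whenever at most $s$ of its entries change by $\pm1$.

**Theorem 4.** There is an absolute $C_3$ with the following property. If $s\ge1$ and a convex body $P\subset\mathbb R^m$ has $w(P)\ge sm\,e^{C_3\sqrt{\log m}}$, then there are $y\in\mathbb Z^m$ and $U\in GL_m(\mathbb Z)$ such that $y+U\eta\in P$ whenever $\|\eta\|_1\le s$. In particular, a pure integer program of this width has a reformulation with an $s$-tolerant point.

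*Proof:* Let $\ell(K)$ be the expected gauge of a standard Gaussian vector with respect to $K$. We use two known results.

- For origin-symmetric convex bodies $K,V$ and every lattice $L$, we have $\mu(L,K)\min_{u\in L^*\setminus\{0\}}\|u\|_V=O(\ell(K)\ell(V))$ [10].
- Every convex body has an affine image $P'$, with $0$ in its interior, such that $\ell(P')\ell(P'^\circ)=O(m\log^{O(1)}(2m))$. This is the $M$-bound of Bizeul and Klartag combined with E. Milman's mean width bound; see [12].

Apply the first result to $K=P'\cap(-P')$ and $V=(P'-P')^\circ$, for which $\ell(K)\le2\ell(P')$ and $\ell(V)=2\ell(P'^\circ)$. In the original coordinates, $P$ then contains a body $y_0+K$ with $K=-K$ and
$$\mu=\mu(\mathbb Z^m,K)=O(m\log^{O(1)}(2m))/w(P).$$
Choose an integer point $y\in y_0+\mu K$, and take the columns of $U$ from Theorem 2. Then $\|y+U\eta-y_0\|_K\le(1+se^{C_2\sqrt{\log m}})\mu\le1$ if $C_3$ is large enough. ∎

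### C. Lower Bounds

**Theorem 5.** For every $m\ge2$ and $w>0$, there is a pure integer program with $2m$ inequalities and width $w$ such that:

(a) if $w\le m^2/30-2$, then no reformulation is granular;

(b) if $w\le sm/15$, then no reformulation has an $s$-tolerant point.

*Proof:* We use the averaging argument of Conway and Thompson [13]. By Siegel's theorem [14], the expected number of non-zero points of a random lattice of determinant one in a set equals the volume of that set. The dual lattice has the same distribution. The $\ell_1$ ball of radius $m/(2e)$ has volume $(m/e)^m/m!<1$, and non-zero points come in pairs. Hence some lattice and its dual both have no non-zero point in this ball.

By rational approximation and scaling, there is a nonsingular integer matrix $F$ with $\sigma\sigma^*>m^2/30$, where
$$\sigma=\min_{u\in\mathbb Z^m\setminus\{0\}}\|Fu\|_1,\qquad\sigma^*=\min_{u\in\mathbb Z^m\setminus\{0\}}\|F^{-T}u\|_1.$$
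Let $P=\{y:\|Fy\|_\infty\le h\}$, with the scalar $h$ chosen so that $w(P)=2h\sigma^*=w$.

(a) Taking $u=f_i/\omega_i$ shows that $\omega_i\le1/\sigma^*$. If $U$ gives a granular reformulation, then adding opposite inequalities of $M_\xi$ shows that every row of $FU$ has $\ell_1$ norm at most $2h+2/\sigma^*$. Some column then satisfies the same bound, so $\sigma\sigma^*\le w+2$.

(b) If there is an $s$-tolerant point, the $s$ largest absolute entries in each row of $FU$ sum to at most $h$. Every row, and hence some column, has $\ell_1$ norm at most $mh/s$. Thus $\sigma\sigma^*\le mw/(2s)$.

In each case this contradicts $\sigma\sigma^*>m^2/30$. ∎

Theorems 3 and 5 give $m^2/30-2\le\mathcal G(m)\le C_1m\varphi(m)$. With [11], the answer to Problem 2 is
$$\mathcal G(m)=\Theta(m^2).$$
Using [10] in place of [11] costs one factor of $\log m$ in the upper bound.

**Remark 1.** Let $\Delta_m$ be the standard simplex. If the polytope above contains a translate of $sU\Delta_m$, then $\sigma\le2mh/s$, so $w>sm/30$. Together with Theorem 4, this shows that the generalized flatness constants in [4, Questions 6 and 7], for the simplex or cross-polytope dilated by $s\ge1$, are all $sm^{1+o(1)}$.

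## V. Conclusion

We showed that quadratic lattice width is the threshold at which a change of variables always makes a MILP granular, and that the threshold for tolerating one rounding error is nearly linear. These are existence results. We do not give a polynomial-time method for finding $U$, and the substitution may reduce sparsity and so increase communication among agents. It also remains open whether the factor in Theorem 2 can be replaced by a constant.

## Appendix

The MILP data play no role below, and their symbols are reused.

### A. Proof of Lemma 1

Put $G=p^{-1}L/M$ and $N=L/M$, so that $pG=N$ and $pN=0$. Let $a=|G/N|$.

Condition on $p\theta$ and $p\theta'$. After translation and reduction modulo $M$, the vectors $\{\theta\}$ and $\{\theta'\}$ are independent uniform elements $a_1,a_2$ of two transversals $A_1,A_2$ of $N$ in $G$. If the carry lies in the given coset, then $a_1+a_2$ lies in a fixed third transversal. Suppose this has conditional probability $\epsilon>0$.

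By Cauchy–Schwarz, $a_1+a_2=a_1'+a_2'$ has at least $\epsilon^2a^3$ solutions. By Cauchy–Schwarz again, one of $A_1,A_2$ contains at least that many additive quadruples. The Balog–Szemerédi–Gowers theorem [15] gives a subset $A$ of that transversal with
$$|A|\ge a/\Gamma,\qquad|A-A|\le\Gamma|A|,\qquad\Gamma=(2/\epsilon)^{O(1)}.$$

Choose a maximal set $X$ such that the translates $x+A$, $x\in X$, are disjoint modulo $N$. Then $|X|\le\Gamma$, and $B=X+A-A$ maps onto $G/N$. Let $D=N\cap(B+B-B)$. The translates of $A$ by elements of $D$ are disjoint, so the Plünnecke–Ruzsa inequality [15] gives
$$|D||A|\le|X|^3\,|4A-3A|\le\Gamma^{10}|A|,$$
where $4A-3A$ is an iterated sumset.

Choose $r(g)\in B\cap(g+N)$ depending only on $g+N$, and put $\delta_i(g)=i\,r(g)-r(ig)$. Then
$$\delta_1=0,\qquad\delta_{i+1}(g)\in\delta_i(g)+D,\qquad\delta_{2i}(g)\in2\delta_i(g)+D.$$
We can reach $p$ from $1$ by at most $2\log_2p$ increments and doublings. Thus $\delta_p$ takes at most $|D|^{2\log_2p}$ values. But $\delta_p(g)=pg-r(0)$ takes $p^j$ values. Hence $\Gamma^{20}\ge2^j$, which gives the result. ∎

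### B. Proof of Lemma 2

We identify vectors with their images in $\Lambda$. By Lemma 1, a carry lies in a given affine subspace of $\Lambda/p\Lambda$ of dimension at most $j/2$ with probability at most $\epsilon_{j/2}$. The same holds over $\mathbb Q$, by reducing the lattice points of the subspace modulo $2$.

In both parts the vector has the form $X+Y$, where $Y$ is a random integer combination of a list of carries and $X$ is independent of the list and its coefficients. Let $\Pi_1$ be the set of primes modulo which the list is dependent. Let $\Pi_2\supseteq\Pi_1$ be the corresponding set for the list with $X$ appended. Each set has at most $m^3$ elements when the vectors defining it are independent over $\mathbb Q$. If $X+Y\in p\Lambda$, then $p\in\Pi_2$.

(a) Put $T=\lceil j^{1/3}\rceil$, so that $rT\le j/2$ and $T^r\ge m^8$. The list consists of $r$ groups of $T$ independent carries, and $Y$ is the sum of one uniformly selected member of each group. Let $X$ be $y$ plus one further carry. Then $X+Y$ has the required distribution.

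The list and $X$ are linearly independent except with probability $m\epsilon_{j/2}$. For $p\in\Pi_1$, the randomness of $X$ bounds the probability of $X+Y\in p\Lambda$ by $\epsilon_j$. For $p\in\Pi_2\setminus\Pi_1$, the $T^r$ selections give distinct residues, so the randomness of the selections bounds it by $m^{-8}$. The total failure probability is at most $m\epsilon_{j/2}+m^3\epsilon_j+m^{-5}\le m^{-4}$.

(b) Choose $j_0\ge16$ with $\epsilon_{j_0/2}\le0.01$. Put $T=\lceil\sqrt m\rceil$ and $N=\lceil\log^2m\rceil$. Take independent carries $c_i$ and independent uniform $a_i\in\{1,\dots,T\}$, and set
$$Y=\sum_{i=1}^8a_ic_i,\qquad X=\sum_{i=9}^Na_ic_i.$$
The list $c_1,\dots,c_8$ is dependent with probability at most $0.08$. The vector $X$ lies in its span with probability at most $0.01^{N-8}+1/T=o(1)$. For fixed $p$, the vectors $c_9,\dots,c_N$ have rank below $8$ modulo $p$ with probability at most $8\cdot0.01^{\lfloor(N-8)/8\rfloor}=o(m^{-3})$.

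If eight vectors are independent modulo $p$, their random combination takes any given residue with probability at most $(1/p+1/T)^8$. The sum of this bound over any $m^3$ primes is at most $\sum_pp^{-8}+o(1)<0.01$. Apply this to $X$ for $p\in\Pi_1$, and to $Y$ for $p\in\Pi_2\setminus\Pi_1$. The total failure probability is at most $0.1+o(1)$, and $\|X+Y\|\le3NT\le m^{2/3}$. ∎

### C. Proof of Theorem 1

Scale so that $\mu\le1$. Every class of $L/2L$ has a representative of norm at most $2$, so such vectors span $\mathbb R^m$.

*A crude extension.* Suppose a proper primitive sublattice $L'$ has a basis $(v_i)$ of total length $\Sigma$. Take $u\in L\setminus L'$ with $\|u\|\le2$. Its image in $L/L'$ is $gz$ with $z$ primitive and $g\ge1$. Then $z$ has a lift $u/g+\sum_i\theta_iv_i\in L$ with $|\theta_i|\le\frac12$. Adding this lift to the basis multiplies $\Sigma+4$ by at most $3/2$. In particular, Theorems 1 and 2 hold for bounded $m$.

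*Reduction to Assumption 2.* Suppose $L$ has a primitive vector $b$ with $\|b\|<1/m$. The lattice $L/\mathbb Zb$ has covering radius at most $1$ in the quotient norm. Each vector of a basis of it lifts with an increase in norm of at most $1/(2m)$, and the lifts together with $b$ form a basis of $L$. The total length increases by at most $1$, and the maximum length by at most $1/m$. Repeating this costs at most $m$ and $O(\log m)$, respectively. We may therefore impose Assumption 2 in both theorems.

*Construction.* Grow a primitive sublattice one basis vector at a time, and let $j$ be its corank.

- For $j\ge\sqrt m$, Lemma 2(a) supplies a vector of norm $O(1)$.
- For $\log^2m\le j<\sqrt m$, it supplies one of norm $O(\log m)$.
- For $j_0\le j<\log^2m$, Lemma 2(b) supplies one of norm at most $m^{2/3}$.

All these quotients are tame, and the total length so far is $O(m)$. Fewer than $j_0$ crude extensions complete the basis. ∎

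### D. Proof of Theorem 2

Impose Assumption 2 and set
$$\tau=\lceil\sqrt{\log m}\rceil,\quad k=\lceil e^{5\tau}\rceil,\quad t=10\tau,\quad R=2^{t+3},$$
$$\beta=\tau m,\qquad\Delta=4m\log m,\qquad\ell_0=6\Delta/k.$$
Both $k$ and $R$ are $e^{\Theta(\sqrt{\log m})}$. We construct a basis whose vectors have norm at most $5k^3R$.

#### 1) A random vector and a Euclidean norm

Let $\mathcal D$ be a set of representatives of $L/2L$ of norm at most $2$, and put
$$\mathcal U_i=\{d_0+2d_1+\dots+2^{i-1}d_{i-1}:d_0,\dots,d_{i-1}\in\mathcal D\}.$$
This set represents each class of $L/2^iL$ exactly once. Vectors of $\mathcal U_t$ and $\mathcal U_{t+1}$ have norm at most $R/2$.

Choose lattice vectors $a_1,\dots,a_m$ of norm at most $3$ with the largest absolute determinant. By Cramer's rule, every lattice vector of norm at most $3$ is a combination of them with coefficients in $[-1,1]$. For a linear functional $\xi$, take a unit vector $x$ with $\xi(x)=\|\xi\|_*$. Evaluating $\xi$ at a lattice point within distance $1$ of $2x$ shows that $\sum_i|\xi(a_i)|\ge\|\xi\|_*$.

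Let $v$ be the sum of a uniform element of $\mathcal U_{t+1}$, a uniform element of $\{\pm a_1,\dots,\pm a_m\}$, and $\lceil\log m\rceil$ carries, all independent. Then $\|v\|\le R$. Let $|\cdot|$ be the Euclidean norm whose dual norm is $(\mathbb E\,\xi(v)^2)^{1/2}$. We have
$$\|x\|/R\le|x|\le m\|x\|,\qquad\mathbb E|\pi v|^2=\operatorname{rank}\pi\tag{3}$$
for every orthogonal projection $\pi$. Since $v$ is uniform modulo $2L$,
$$|w|^2\ge\tfrac12\quad\text{for all }w\in L^*\setminus\{0\}.\tag{4}$$

From now on, quotient lattices are identified with orthogonal projections and determinants are Euclidean. By (3) and Minkowski's theorem, a sublattice of $L$ of rank $r$ has determinant at least $m^{-2r}$. If $L'$ is primitive and has a basis with $\|v_i\|\le m$, then $\det L'\le m^{2m}$. Hence
$$\det M\ge e^{-\Delta}\quad\text{for every sublattice }M\subseteq L/L'.\tag{5}$$

We also use Euclidean transference [16]: the covering radius of a lattice of rank $j$, times the minimum length in its dual, is at most $j/2$.

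#### 2) Controlling dense sublattices

Following the theory of canonical filtrations [17], define for $\ell>0$
$$\Phi_\ell(\Lambda)=\max_{M\subseteq\Lambda}\big(-\log\det M-\ell\operatorname{rank}M\big),$$
where the zero sublattice contributes $0$.

**Lemma 3.** Let $\mathcal H\subset\Lambda$ be primitive with $\Phi_{\ell/3}(\Lambda/\mathcal H)=0$. Suppose $z\in\Lambda$ has primitive image $\bar z$ in $\Lambda/\mathcal H$ and $|z|\le e^{\ell/3}$. Then
$$\Phi_\ell(\Lambda/\mathbb Zz)\le\Phi_\ell(\Lambda)+\log(|z|/|\bar z|).$$

*Proof:* Let $M$ be a sublattice containing $z$, and let its image $\bar M$ in $\Lambda/\mathcal H$ have rank $r\ge1$. We have $\det M\ge\det(M\cap\mathcal H)\det\bar M$. The contribution of $M/\mathbb Zz$ is therefore at most
$$\Phi_\ell(\Lambda)+\log|z|-\log\det\bar M-\ell(r-1).$$
If $r=1$, then $\bar M=\mathbb Z\bar z$. If $r\ge2$, the last three terms sum to at most $\ell/3+r\ell/3-\ell(r-1)\le0$. ∎

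#### 3) Slabs around a random subspace

Let $V=(v_1,\dots,v_{m-k})$ consist of independent copies of $v$. When these are linearly independent, let $H$ be their span. A *slab* is a closed convex set $\mathcal B=-\mathcal B$ with $\mathcal B+H=\mathcal B$. After factoring out the largest subspace in $\mathcal B$, a volume argument shows that $(3\lambda)^k$ translates of $\mathcal B$ cover $\lambda\mathcal B$ for $\lambda\ge1$. Put
$$q_i(\mathcal B)=2^{-im}\max_x|\mathcal U_i\cap(x+\mathcal B)|.$$
A copy of $v$ lies in any given translate of $\mathcal B$ with probability at most $q_{t+1}(\mathcal B)$.

Call $V$ *bad* if it is linearly independent and some slab satisfies
$$q_t(\mathcal B)\ge2^{-tm/2}\quad\text{and}\quad q_{t+1}(\mathcal B)\le2^{-k^2}q_t(\mathcal B).$$

**Lemma 4.** The probability that $V$ is bad is less than $m^{-4m}$.

*Proof:* We adapt the swapping argument of [9]. For each bad $V$, fix such a slab, a set $A=\mathcal U_t\cap(x+\mathcal B)$ attaining $q=q_t(\mathcal B)$, and a point $a\in A$. There are at most $2^{2tm}$ possible pairs $(q,a)$. Fix one, and let $\alpha$ be the probability that $V$ is bad with this pair.

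Let $\nu=\lceil m/4\rceil$, and draw $f_1,\dots,f_\nu$ uniformly from $\mathcal U_t-a$, independently of each other and of $V$. Let $\mathcal E$ be the event that $V$ is bad with the fixed pair and the $f_j$ are linearly independent elements of $A-a$. Reduction modulo $2^t$ shows that the span of fewer than $\nu$ lattice vectors contains at most $2^{tm/4}\le|A|/2$ points of $\mathcal U_t-a$. Thus
$$\Pr(\mathcal E)\ge\alpha(q/2)^\nu.\tag{6}$$

Put $T=m^{30}$. On $\mathcal E$, choose from the vectors $v_i$ and $Tf_j$ a basis of their common span with the largest volume, indexed by sets $I$ and $J$. Compare it with a basis containing all the $Tf_j$. By (1), the unscaled volumes differ by a factor of at most $m^{3m}$, so $|J|\ge\nu-m/10\ge m/8$. Since $m-k\le|I|+|J|\le m$, between $\nu-k$ and $\nu$ vectors are omitted, and at least $m/8-k$ of them come from $V$.

By Cramer's rule, every omitted $v_i$ and $f_j$ lies in
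$$Z=\sum_{i\in I}[-v_i,v_i]+\sum_{j\in J}[-Tf_j,Tf_j]\subseteq2mT\mathcal B.$$
Fix $I,J$ and condition on the retained vectors, which determine $Z$. If $\mathcal E$ can still occur with these index sets, then $Z$ is covered by $G=(6mT)^k$ translates of a set with $q_t=q$ and $q_{t+1}\le2^{-k^2}q$. Each omitted $f_j$ then lies in $Z$ with probability at most $Gq$, and each omitted $v_i$ with probability at most $G2^{-k^2}q$. Summing over $I,J$ gives
$$\Pr(\mathcal E)\le2^{2m}G^\nu q^{\nu-k}2^{-k^2(m/8-k)}.$$
Combine this with (6) and $q\ge2^{-tm/2}$, and sum over $(q,a)$. The probability that $V$ is bad is at most $2^{O(mk\log m)-k^2(m/8-k)}<m^{-4m}$. ∎

**Lemma 5.** Let $V$ be linearly independent and not bad. Suppose $\mathcal U_t$ is covered by at most $e^{3\beta+2m}$ translates of a slab $\mathcal B$. Then for every $x\in H$ there is $y\in L\cap4k^2\mathcal B$ with $\|x-y\|\le2k^2R$.

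*Proof:* We have $q_t(\mathcal B)\ge e^{-3\beta-2m}\ge2^{-tm/2}$, so $q_{t+1}(\mathcal B)>2^{-k^2}q_t(\mathcal B)$. Let $A\subseteq\mathcal U_{t+1}$ attain $q_{t+1}(\mathcal B)$. Each element of $A$ has the form $d+2u$ with $d\in\mathcal D$ and $u\in\mathcal U_t$. Each class modulo $2L$ therefore contains at most $2^{tm}q_t(\mathcal B)$ points of $A$, and so $A$ meets at least $2^{m-k^2}$ classes.

Let $S=(A-A)\cup\{\pm v_1,\dots,\pm v_{m-k}\}$, and let $M$ be the lattice it generates. The elements of $S$ lie in $2\mathcal B$ and have norm at most $R$. The image $\bar S$ of $S$ in $M/2M$ generates that group and has at least $2^{m-k^2}$ elements.

We bound the largest word length $r$ with respect to $\bar S$ (compare [18]). Take a shortest word of length $r$, and note that all its subwords are also shortest. A greedy binary code of distance $3$ selects at least $2^r/(r+1)^2$ subwords whose pairwise differences have word length at least $3$. The corresponding translates of $\bar S$ are disjoint. Hence $2^r\le(r+1)^22^{k^2}$, so $r\le2k^2$.

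It follows that $\frac12M\subseteq M+k^2\operatorname{conv}S$. Iterating as in [19] and taking closures gives
$$H\subseteq\operatorname{span}M\subseteq M+2k^2\operatorname{conv}S.$$
Write $x=y+u$ with $y\in M$ and $u\in2k^2\operatorname{conv}S$. Then $\|u\|\le2k^2R$ and $y\in H+4k^2\mathcal B=4k^2\mathcal B$. ∎

#### 4) The first $m-k$ basis vectors

Reveal $V$ one vector at a time. Suppose the vectors so far form a basis of a primitive sublattice, with quotient $\Lambda$ of rank $j>k$.

Let $\mathcal H$ attain $\Phi_{\ell_0/3}(\Lambda)$. By maximality, $\mathcal H$ is primitive and $\Phi_{\ell_0/3}(\Lambda/\mathcal H)=0$. By (5), its rank is at most $3\Delta/\ell_0=k/2$. The quotient $\Lambda/\mathcal H$ is tame, since the relevant indices are at most $(m^3e^{\ell_0/3})^m\le2^{m^3}$.

Let $z$ and $\bar z$ be the images of the next vector in $\Lambda$ and $\Lambda/\mathcal H$. Conditioning on the surplus summands of $v$ and applying Lemma 2(a), we find that $\bar z$ is primitive except with probability $m^{-4}$. By (3), the variable $4|\bar z|^2-|z|^2$ has mean at least $1$ and is at most $4m^2R^2$. It is therefore positive with probability at least $2m^{-4}$.

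With probability at least $m^{-4}$ both events occur. The enlarged sublattice is then primitive, and by Lemma 3 the potential $\Phi_{\ell_0}$ increases by at most $\log2$.

All steps succeed with probability at least $m^{-4m}$, and $\Phi_{\ell_0}(L)=0$. By Lemma 4, we can fix a $V$ that is not bad and is a basis of a primitive sublattice $L_k$ with
$$\Phi_{\ell_0}(L/L_k)\le m\log2.\tag{7}$$

#### 5) The last $k$ basis vectors

We extend $L_k$ to primitive sublattices $L_j$ of decreasing corank $j$. Let $\pi_j$ be the projection onto the span of $\Lambda_j=L/L_j$. Put $\delta_j=-\log\det\Lambda_j$, and let $e^{x_j}$ be the minimum length in $\Lambda_j^*\subseteq L^*$. The vector $b$ added to $L_j$ will satisfy
$$\|b\|\le5k^3R,\qquad|\pi_jb|\le8k^2.\tag{8}$$
In particular, (5) gives $\delta_j\le\Delta$ throughout.

**Lemma 6 (Lifting).** Suppose (8) has held so far. Let $Q\subset\operatorname{span}\Lambda_j$ be compact, convex, and origin-symmetric, and suppose at most $e^{3\beta+2m}$ translates of $Q$ cover $\pi_j\mathcal U_t$. If $z_0\in\Lambda_j$ and $|z_0|\le2k^2$, then there is $b\in L$ with $\|b\|\le5k^3R$ and $\pi_jb\in z_0+4k^2Q$.

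*Proof:* Lift $z_0$ to $L$ and size-reduce it against the added vectors in reverse order. By (8), the resulting lift $u$ is within Euclidean distance $2k^2+4k^3$ of some $x\in H$. Apply Lemma 5 to $x$ and $\mathcal B=\pi_j^{-1}Q$, and put $b=u-y$. By (3), $\|b\|\le(4k^2+4k^3)R\le5k^3R$. ∎

*One extension.* Let $j\ge8\log m$, and let $w_1,w_2$ attain the first two successive minima of $\Lambda_j^*$. They form a basis of the dual lattice points in their plane, and their angle lies in $[\pi/3,2\pi/3]$. Put
$$\mathcal H=\Lambda_j\cap\{w_1,w_2\}^\perp,\qquad\eta=\max\{e^{-x_j},e^{-\beta/j}\}.$$
By (4), $\eta\le\sqrt2$. Define the primitive vector $\bar z\in\Lambda_j/\mathcal H$ by
$$\langle w_1,\bar z\rangle=1,\qquad\langle w_2,\bar z\rangle=\lceil\eta|w_2|\rceil.$$
Since $\eta|w_2|\ge\eta|w_1|\ge1$, the angle bound gives $\eta\le|\bar z|\le4\eta$.

The dual of $\mathcal H$ is the projection of $\Lambda_j^*$ orthogonal to $w_1,w_2$. Any non-zero $w$ in it has a size-reduced lift, which gives $|w_2|^2\le|w|^2+\frac14(|w_1|^2+|w_2|^2)$. Thus $|w|\ge|w_2|/\sqrt2$. By transference, $\mathcal H$ has covering radius at most $j\eta$, so $\bar z$ lifts to $z_0\in\Lambda_j$ with $|z_0|\le(j+4)\eta\le 2k^2$.

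Let $Q$ be the Euclidean ball of radius $\eta$ in $\operatorname{span}\mathcal H$. Minkowski's second theorem gives $|w_1||w_2|\le je^{2\Delta/j}\le je^m$. The set $\pi_j\mathcal U_t$ lies in the Euclidean ball of radius $mR$, so it meets at most $(3mR)^2je^m$ cosets of $\mathcal H$. Its part in each coset is covered by $(3mR/\eta)^j\le(3mR)^je^\beta$ translates of $Q$. The total is at most $e^{\beta+2m}$, so Lemma 6 applies.

We obtain $b$ such that $z=\pi_jb$ has image $\bar z$ and $|z|\le5k^2\eta$. Thus (8) holds, the sublattice $L_{j-1}=L_j+\mathbb Zb$ is primitive, and
$$\delta_{j-1}\le\delta_j+\log(5k^2)-\min\{x_j,\beta/j\}.\tag{9}$$

*The potential.* The lattice $\Lambda_{j-1}^*=\Lambda_j^*\cap z^\perp$ contains no non-zero multiple of $w_1$. Hence $x_j\le\log|w_2|\le x_{j-1}$.

The lattice $\Lambda_j/\mathcal H$ is dual to $\mathbb Zw_1+\mathbb Zw_2$. It has minimum length at least $|w_2|^{-1}$ and determinant at least $|w_2|^{-2}$. Lemma 3 therefore applies to this extension for every $\ell\ge\max\{\ell_0,3x_{j-1}\}$, with an increase of at most $\log(5k^2)$.

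At corank $j$, the value $\ell=\max\{\ell_0,3x_j\}$ is admissible for all earlier extensions. By (7), $\Phi_\ell(\Lambda_j)\le m\log2+k\log(5k^2)\le m$. Taking $M=\Lambda_j$ in the definition of $\Phi_\ell$ gives
$$\delta_j\le j\max\{\ell_0,3x_j\}+m.\tag{10}$$

*Termination.* Put $k_1=\lfloor k/(24\log m)\rfloor$ and $k_2=\lceil8\log m\rceil$. Suppose that $\delta_j>3\beta+m$ for every $j$ with $k_2\le j\le k_1$. In this range $j\ell_0\le m$, so (10) forces $x_j>\beta/j$. Summing (9) gives
$$\delta_{k_2}\le\Delta+k\log(5k^2)-\beta\sum_{j=k_2+1}^{k_1}\frac1j=(4-5+o(1))\,m\log m<0,$$
which is a contradiction. We may therefore stop at some $j$ with $\delta_j\le3\beta+m$.

By (4) and transference, $\Lambda_j$ has Euclidean covering radius at most $j$. Comparing volumes of Voronoi cells shows that it has at most $(2mR+2j)^je^{\delta_j}\le e^{3\beta+2m}$ points in the ball of radius $mR$. Hence Lemma 6 applies with $Q=\{0\}$.

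The successive minima of $\Lambda_j$ are at most $2j$, so Mahler's lemma [5] gives it a basis with Euclidean lengths at most $2j^2\le2k^2$. Lemma 6 lifts each of these vectors to a vector of $L$ of norm at most $5k^3R$. Together with the basis of $L_j$, these lifts form the required basis of $L$. ∎
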